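# ONE PROJECTED STEP PROVES EQUILIBRIUM EXISTENCE IN ROBUST CONSTRAINED MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that share an uncertain environment may each have budgets to respect. A recent theorem states that, under a robust Slater condition, every finite game of this kind has a Lagrangian-stationary equilibrium with explicitly bounded multipliers. Its proof applies Kakutani's theorem to three families of best-response correspondences. It also needs two nonlinear Bellman equations, a perturbation bound for their solutions, and the invariance of robust values under convexification. We prove the same theorem, with the same constant, without these ingredients. We apply Brouwer's theorem to one explicit map built from linear policy evaluation. At a fixed point, one chain of inequalities gives the policy condition, the kernel condition, and the multiplier bound. The argument also lets the Slater response depend on the kernel, which is a strictly weaker hypothesis.

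## 1 INTRODUCTION

Suppose several firms draw water from one reservoir. Each has quotas on withdrawals and pumping energy, and none knows the law of the inflows. Robust constrained Markov games (RCMGs; Chang et al., 2026) model such a situation. Each agent prices its budgets with Lagrange multipliers and plans against the transition kernel that is worst for its priced reward. Anonymous (2027) shows that the resulting Lagrangian can lack a saddle point. The main theorem of that paper is that a weaker object, a Lagrangian-stationary equilibrium, exists under robust Slater.

The obstacle to existence is that a discounted return is in general neither concave in the policy nor convex in the kernel. The known proof recovers convexity by solving control problems. At every candidate profile it solves a Markov decision process (MDP) for each agent and a robust evaluation problem for each adversary. It then shows that the solution sets are convex and have closed graphs.

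This paper only evaluates the candidate profile. Each policy, kernel, and multiplier takes one projected step in the direction that this evaluation suggests. Optimality has to be checked only at a profile where nothing moves, and there it follows because a stochastic matrix has nonnegative entries.

We make two contributions. (1) We give a one-page proof of Theorem 1 of Anonymous (2027) at full strength. It covers nonconvex compact uncertainty sets, any initial distribution, and the stated multiplier bound. Its only non-elementary input is Brouwer's theorem. (2) We show that the same proof works under a strictly weaker Slater condition.

## 2 Related Work

Three lines of work bear on the proof. Best-response arguments supply the theorem, Brouwer arguments supply the strategy in games without budgets or uncertainty, and optimization supplies the individual steps.

Fink (1964) obtains stationary equilibria of discounted games from Kakutani's theorem. Existence extends to constrained games (Altman & Shwartz, 2000), robust games (Kardeş et al., 2011), and robust mean-field games (Wang, 2026). The proof of Anonymous (2027) belongs to this line and is the only earlier proof of the theorem that we know. We keep its space of profiles, including its multiplier box, and its closing Slater estimate. We replace the argument between them.

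Nash (1951) applies Brouwer's theorem to a map that shifts weight toward better actions, and Deng et al. (2023) adapt that map to Markov games. Zhang et al. (2021) show that fixed points of projected gradient play are equilibria when every state is visited. Closest in method are Barakat et al. (2026), who combine such a characterization with Brouwer's theorem for games with general utilities. They use a gradient-domination inequality, and they reach degenerate initial distributions by a limit. Our directions carry no visitation weights, so neither device is needed. None of these existence or characterization results involves budgets or uncertain kernels.

The building blocks are known. Solving a variational inequality through a fixed point of a projection is classical (Kinderlehrer & Stampacchia, 1980, Chapter I). Our policy step is the projected Q-descent of Xiao (2022), written for rewards, and our multiplier step is that of Arrow et al. (1958). Identity (3) below is a form of the performance difference lemma (Kakade & Langford, 2002). Bounding multipliers by a Slater point is standard (Nedić & Ozdaglar, 2009). So is the observation that a linear one-step objective cannot distinguish an uncertainty set from its convex hull (see Nilim & El Ghaoui, 2005). Our contribution is to arrange these steps so that one inequality yields the whole theorem.

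## 3 Preliminaries

We use the model of Chang et al. (2026). There are $N$ agents, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$, a discount $\gamma\in(0,1)$, and an initial distribution $\rho$. Agent $i$ has a reward $R_i(s,\mathbf a,s')$, a cost vector $C_i(s,\mathbf a,s')\in\mathbb R^J$, and budgets $c_i\in\mathbb R^J$. Its stationary policies form $\Pi_i=\Delta(\mathcal A_i)^{\mathcal S}$, and $\Pi=\prod_i\Pi_i$.

**Uncertainty.** Each state and joint action has a nonempty compact set $\mathcal P(s,\mathbf a)\subseteq\Delta(\mathcal S)$ of next-state laws. Its convex hull $\mathcal Q(s,\mathbf a)$ is also compact. The admissible kernels form the product $\mathcal P=\prod_{s,\mathbf a}\mathcal P(s,\mathbf a)$, and we write $\mathcal Q=\prod_{s,\mathbf a}\mathcal Q(s,\mathbf a)$.

**Surrogate Lagrangian.** Let $J_{R,i}(\pi,P)$ and $J_{C,i}(\pi,P)\in\mathbb R^J$ be the expected discounted sums of $R_i$ and $C_i$ from $\rho$ under policy $\pi$ and kernel $P$. For $\lambda_i\in\mathbb R_+^J$ put

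$$
\begin{aligned}
G_i(\pi,P;\lambda_i)&=J_{R,i}(\pi,P)-\lambda_i^\top J_{C,i}(\pi,P),\\
\bar V_i^{\rm SL}(\pi,\lambda_i)&=\lambda_i^\top c_i+\min_{P\in\mathcal P}G_i(\pi,P;\lambda_i).
\end{aligned}\tag{1}
$$

## 4 Methodology: A Projected Step in Place of Best Responses

### 4.1 The equilibrium and its existence

The definition and theorem below are those of Anonymous (2027), where RFNE stands for robust feasible Nash equilibrium.

**Definition 1** (Lagrangian-stationary Upper-RFNE). *A policy $\pi\in\Pi$, kernels $P_i\in\mathcal Q$, and multipliers $\lambda_i\in\mathbb R^J_+$ form a Lagrangian-stationary Upper-RFNE when the following hold for each agent $i$:*

1. *$\bar V_i^{\rm SL}((\sigma,\pi_{-i}),\lambda_i)\le\bar V_i^{\rm SL}(\pi,\lambda_i)$ for all $\sigma\in\Pi_i$;*
2. *$G_i(\pi,P_i;\lambda_i)=\min_{P\in\mathcal P}G_i(\pi,P;\lambda_i)$;*
3. *$J_{C,i,j}(\pi,P_i)\le c_{i,j}$ for all $j$, with equality whenever $\lambda_{i,j}>0$.*

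**Assumption 1** (robust Slater). *There is a margin $\xi>0$ with the following property. For each $i$ and $\pi_{-i}$, some $\sigma\in\Pi_i$ satisfies $J_{C,i,j}((\sigma,\pi_{-i}),P)\le c_{i,j}-\xi$ for all $j$ and all $P\in\mathcal P$.*

**Theorem 1** (existence). *Let an RCMG as in Section 3 satisfy $|R_i|\le\bar R$ and Assumption 1. Then it has a Lagrangian-stationary Upper-RFNE in which every agent has $\sum_j\lambda_{i,j}\le 2\bar R/((1-\gamma)\xi)$.*

When the sets $\mathcal P(s,\mathbf a)$ are convex, $\mathcal Q=\mathcal P$ and the equilibrium kernels are admissible. The proof also allows two quantifiers in Assumption 1 to be exchanged.

**Proposition 1** (kernelwise Slater suffices). *Theorem 1 remains true if the response $\sigma$ in Assumption 1 may depend on $P\in\mathcal P$. This hypothesis is strictly weaker.*

Appendix A proves both statements in full.

### 4.2 The step and its fixed points

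Given a profile, compute each agent's value vector for its priced reward under the current policy and that agent's current kernel. Freeze this vector and look one transition ahead. The lookahead is linear in the agent's action distribution and linear in the kernel. Move the policy up this linear function, move the kernel down it, and move each multiplier by its budget violation. Project each block back onto its domain.

This map is continuous, so it has a fixed point. There the agent cannot raise the lookahead and its adversary cannot lower it. Each row of the adversary's kernel is an average of admissible rows, and one of those is at least as bad for the agent as the average. These rows form a single admissible kernel that holds every policy deviation to at most the current value. Both the robust optimality condition and the Slater estimate can be read off at that kernel.

## 5 Comparison with the Earlier Proof

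Table 1 lists what each proof has to establish. The two share their last two rows. The saving comes from never forming an optimal or robust value function, so that no regularity of such functions or of their optimizers is required.

**Table 1:** Linear policy evaluation replaces both control problems and all set-valued analysis.

| Task | Anonymous (2027), Appendix A.3 | This paper |
|---|---|---|
| Fixed point | Kakutani, three families of correspondences | Brouwer, one explicit map |
| Its hypotheses | convex values, closed graphs, Berge's theorem, perturbation of contractions | a composition of continuous maps |
| Policy optimality | optimal Q-function of an induced MDP | left half of (5) |
| Worst-case kernel | fixed point of a robust Bellman operator | right half of (5) |
| Nonconvex uncertainty | robust values and robust costs agree on $\mathcal P$ and $\mathcal Q$ | some term of an average is at most the average |
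| Continuity of returns | matrix inverse | the same |
| Multiplier bound | Slater estimate | the same |

Some fixed-point input is to be expected. With one state, zero costs, and positive budgets, Theorem 1 is Nash's existence theorem for finite games.

## 6 Conclusion

Lagrangian-stationary equilibria arise as fixed points of one projected step, and linear policy evaluation suffices to verify them. The Slater condition is used at only one admissible kernel per agent. The result concerns existence, and we make no claim that iterating the step converges.

## AI USE STATEMENT

An AI system produced the argument and the text. The proofs have not been checked by a proof assistant.

## REFERENCES

Eitan Altman and Adam Shwartz. Constrained Markov games: Nash equilibria. In *Advances in Dynamic Games and Applications*, pp. 213–221. Birkhäuser, 2000.

Anonymous. An anchored policy regularizer for deep constrained multi-agent reinforcement learning under tight cost budgets. Under review at ICLR, 2027.

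Kenneth J. Arrow, Leonid Hurwicz, and Hirofumi Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

Anas Barakat, Ioannis Panageas, and Antonios Varvitsiotis. Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. In *AISTATS*, 2026. arXiv:2602.12181.

L. E. J. Brouwer. Über Abbildung von Mannigfaltigkeiten. *Mathematische Annalen*, 71:97–115, 1911.

Ningkang Chang, Chenyu Xu, Ziying Jia, Yue Wang, and Sihong He. Robust constrained Markov games: Multi-agent decision-making under model uncertainty and constraints. In *UAI*, PMLR 337:1003–1033, 2026.

Xiaotie Deng, Ningyuan Li, David Mguni, Jun Wang, and Yaodong Yang. On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. *National Science Review*, 10(1), 2023. arXiv:2109.01795.

Arlington M. Fink. Equilibrium in a stochastic n-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28(1):89–93, 1964.

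Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Erim Kardeş, Fernando Ordóñez, and Randolph W. Hall. Discounted robust stochastic games and an application to queueing control. *Operations Research*, 59(2):365–382, 2011.

David Kinderlehrer and Guido Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

John Nash. Non-cooperative games. *Annals of Mathematics*, 54(2):286–295, 1951.

Angelia Nedić and Asuman Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19(4):1757–1780, 2009.

Arnab Nilim and Laurent El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

Yue Wang. Stationary robust mean-field games under model mismatches. arXiv:2606.22579, 2026.

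Lin Xiao. On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 23, 2022. arXiv:2201.07443.

Runyu Zhang, Zhaolin Ren, and Na Li. Gradient play in stochastic games: Stationary points, convergence, and sample complexity. arXiv:2106.00198, 2021.

## A PROOFS: EXISTENCE FROM ONE PROJECTED STEP

We use Brouwer's theorem (Brouwer, 1911) in this form: a continuous map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point. Inequalities between vectors are componentwise.

### A.1 TWO ELEMENTARY FACTS

**Projection.** The nearest-point map $\operatorname{proj}_K$ onto a nonempty compact convex set $K\subset\mathbb R^n$ is continuous. If $z=\operatorname{proj}_K(z+d)$, then $z$ maximizes $\langle\cdot,d\rangle$ over $K$. Otherwise a small move from $z$ toward a better point of $K$ would come closer to $z+d$.

**Evaluation.** For a stage payoff $u$, a joint policy $\pi$, a kernel $P$, and $v\in\mathbb R^{\mathcal S}$, let

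$$
(Tv)(s)=\sum_{\mathbf a,s'}\pi(\mathbf a\mid s)\,P(s'\mid s,\mathbf a)\,\big[u(s,\mathbf a,s')+\gamma v(s')\big].\tag{2}
$$

Thus $Tv=r+\gamma Mv$ with $M$ a stochastic matrix. The vector of discounted values is $V=\sum_{t\ge0}(\gamma M)^tr=(I-\gamma M)^{-1}r$. It is continuous in $(u,\pi,P)$ and satisfies $TV=V$. For every $v$,

$$
V-v=(I-\gamma M)^{-1}(Tv-v).\tag{3}
$$

The inverse has nonnegative entries. Hence $Tv\le v$ implies $V\le v$, and $Tv\ge v$ implies $V\ge v$.

### A.2 THE EXISTENCE THEOREM

**Restatement** (Theorem 1, existence). *If $|R_i|\le\bar R$ and Assumption 1 holds, some profile satisfies Definition 1 with $\sum_j\lambda_{i,j}\le B:=2\bar R/((1-\gamma)\xi)$ for all $i$.*

*Proof.* **Step 1: the map.** Let $X=\Pi\times\mathcal Q^N\times[0,B+1]^{NJ}$, a nonempty compact convex set. At a point $(\pi,(P_i),(\lambda_i))\in X$, let $v_i$ be the value vector of the payoff $u_i=R_i-\lambda_i^\top C_i$ under $(\pi,P_i)$. Define

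$$
\begin{aligned}
w_i(s,\mathbf a)&=u_i(s,\mathbf a,\cdot)+\gamma v_i\ \in\mathbb R^{\mathcal S},\\
q_i(s,a_i)&=\sum_{\mathbf a_{-i}}\pi_{-i}(\mathbf a_{-i}\mid s)\,\langle P_i(s,\mathbf a),w_i(s,\mathbf a)\rangle,
\end{aligned}
$$

and update all blocks at once:

$$
\begin{aligned}
\pi_i(s)&\mapsto\operatorname{proj}_{\Delta(\mathcal A_i)}\big(\pi_i(s)+q_i(s,\cdot)\big),\\
P_i(s,\mathbf a)&\mapsto\operatorname{proj}_{\mathcal Q(s,\mathbf a)}\big(P_i(s,\mathbf a)-w_i(s,\mathbf a)\big),\\
\lambda_{i,j}&\mapsto\operatorname{proj}_{[0,B+1]}\big(\lambda_{i,j}+J_{C,i,j}(\pi,P_i)-c_{i,j}\big).
\end{aligned}\tag{4}
$$

By Section A.1 this map $X\to X$ is continuous, so it has a fixed point. At that point the projection fact gives:

- (a) $\pi_i(s)$ maximizes $\langle\cdot,q_i(s,\cdot)\rangle$ over $\Delta(\mathcal A_i)$.
- (b) $P_i(s,\mathbf a)$ minimizes $\langle\cdot,w_i(s,\mathbf a)\rangle$ over $\mathcal Q(s,\mathbf a)$.
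- (c) $J_{C,i,j}(\pi,P_i)\ge c_{i,j}$ if $\lambda_{i,j}>0$, and $J_{C,i,j}(\pi,P_i)\le c_{i,j}$ if $\lambda_{i,j}<B+1$.

**Step 2: conditions 1 and 2.** Fix $i$. For $\sigma\in\Pi_i$, write $T^{\sigma,P}$ for the operator (2) with payoff $u_i$, policy $(\sigma,\pi_{-i})$, and kernel $P$. Abbreviate agent $i$'s returns likewise as $G(\sigma,P)$, $J_R(\sigma,P)$, and $J_C(\sigma,P)$.

Each $P_i(s,\mathbf a)$ is a convex combination of points of $\mathcal P(s,\mathbf a)$. One of these points, call it $P^\circ(s,\mathbf a)$, has inner product with $w_i(s,\mathbf a)$ at most that of $P_i(s,\mathbf a)$. Since $\mathcal P$ is a product, $P^\circ\in\mathcal P$. For all $\sigma\in\Pi_i$ and $P\in\mathcal P$,

$$
T^{\sigma,P^\circ}v_i\ \le\ T^{\sigma,P_i}v_i\ \le\ T^{\pi_i,P_i}v_i\ =\ v_i\ \le\ T^{\pi_i,P}v_i .
$$

The first inequality is the choice of $P^\circ$. The second is (a), because $(T^{\sigma,P_i}v_i)(s)=\langle\sigma(s),q_i(s,\cdot)\rangle$. The third is (b). Apply (3) at both ends and average over $\rho$:

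$$
G(\sigma,P^\circ)\ \le\ G(\pi_i,P_i)\ \le\ G(\pi_i,P)\qquad\text{for all }\sigma\in\Pi_i,\ P\in\mathcal P.\tag{5}
$$

As $P^\circ\in\mathcal P$, it follows that

$$
\min_{P\in\mathcal P}G(\sigma,P)\ \le\ G(\pi_i,P_i)\ \le\ \min_{P\in\mathcal P}G(\pi_i,P).
$$

Adding $\lambda_i^\top c_i$ gives condition 1, and taking $\sigma=\pi_i$ gives condition 2.

**Step 3: the bound and condition 3.** By Assumption 1, choose $\sigma$ with $J_C(\sigma,P^\circ)\le c_i-\xi\mathbf 1$. Then

$$
\xi\sum_j\lambda_{i,j}\ \le\ \lambda_i^\top\big(J_C(\pi_i,P_i)-J_C(\sigma,P^\circ)\big)\ \le\ J_R(\pi_i,P_i)-J_R(\sigma,P^\circ)\ \le\ \frac{2\bar R}{1-\gamma}.
$$

These inequalities use, in order, the first half of (c), the left half of (5), and $|R_i|\le\bar R$. So $\sum_j\lambda_{i,j}\le B$. In particular every $\lambda_{i,j}<B+1$, and (c) becomes condition 3. $\square$

### A.3 THE SLATER RESPONSE MAY DEPEND ON THE KERNEL

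*Proof of Proposition 1.* The proof above chooses a Slater response only in Step 3, after $\pi_{-i}$ and $P^\circ\in\mathcal P$ are fixed, and evaluates it only at $P^\circ$. This proves the first claim.

For strictness, take one agent with actions $\{1,2\}$, zero reward, $\gamma=\frac12$, and two costs with budgets $(\frac54,\frac54)$. Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. There are four states:

- At the initial state, action $b$ costs $e_b$ and leads to $y$.
- At $y$ there is no cost, and $\mathcal P(y,a)=\{\delta_{z_1},\delta_{z_2}\}$ for both actions $a$.
- For $k=1,2$, the state $z_k$ is absorbing and costs $2e_k$ per step.

A path that starts with action $b$ and ends in $z_k$ has discounted cost $e_b+e_k$. Given $P\in\mathcal P$, let $z_k$ be the successor of $(y,1)$. Playing $b\ne k$ first and action $1$ at $y$ costs $(1,1)$, so the kernelwise condition holds with $\xi=\frac14$.

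On the other hand, every policy starts with some action $b$ with probability at least $\frac12$. Under the kernel that sends both actions at $y$ to $z_b$, its $b$-th cost is at least $\frac32>\frac54$. Hence Assumption 1 fails. $\square$

**Remark 1** (scope of the conclusion). *No policy in this example meets its budgets under all kernels, although a Lagrangian-stationary Upper-RFNE exists. As Anonymous (2027) points out, Definition 1 asserts feasibility only at the kernels $P_i$.*
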